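# Sharp information rates for short blocks of exact Gaussian observations in the proportional limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard Gaussian signal in $\mathbb R^d$ is observed through blocks of $k$ exact Gaussian measurements. Each block produces a message with at most $\exp(\eta kd/2)$ values, which may depend on all earlier messages. For $\log d\ll k\ll d$, we prove that the largest attainable information is $1/\bigl(2(1-\eta+\eta e^{-1/\eta})\bigr)$ nats per measurement, in the limit where $d\to\infty$ with $\tau d$ measurements and then $\tau\to\infty$. For blocks of $\alpha d$ measurements and messages with $\exp(Ad^2)$ values, the same formula, with $\eta=2A/\alpha$, holds in this limit up to a factor that tends to one as $\alpha\to0$, uniformly in $A$. If only the average message length is constrained, the rate is $1/2+\eta$.

## 1 Introduction

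A block of exact linear equations has no finite information content, so the size of the message that summarizes it matters. OpenAI [10, Theorem 3.2] proved that $t$ successive blocks of $\lfloor(d-1)/16\rfloor$ Gaussian equations, each summarized by one of $\exp(Ad^2)$ messages, reveal at most $C_Adt$ nats. This paper asks for the value of such a constant. Messages of quadratic length are the critical case, because two uses of a block then yield comparable information. A block can improve a running estimate, and it can publish some of its equations to high precision.

We take $S\sim N(0,I_d)$. A block consists of $k$ independent rows $x\sim N(0,I_d)$ and their labels $\langle x,S\rangle$. As in [10], its message may depend on the whole block and on every preceding message. Suppose each message has at most $\exp(\eta kd/2)$ values. Theorems 2.1 and 2.2 identify the information per measurement as

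$$
\rho_{\rm pk}(\eta)=\frac1{2\,(1-\eta+\eta e^{-1/\eta})}.
$$

The dimension tends to infinity with a fixed number of measurements per dimension, and that number is then taken large. The upper and lower bounds differ by a factor that tends to one as $k/d\to0$, uniformly in $\eta$. Thus, for $k=\lfloor\alpha d\rfloor$ and alphabet size $\exp(Ad^2)$, the best constant in this limit is

$$
C_A=(1+o(1))\,\alpha\,\rho_{\rm pk}(2A/\alpha)\qquad(\alpha\to0).
$$

If the same total length may be divided unevenly among the blocks, the rate rises to $\rho_{\rm av}(\eta)=\frac12+\eta$. For comparison, $\rho_{\rm pk}(\eta)=\frac12+\frac\eta2+O(\eta^2)$ near zero and $\eta+\frac13+O(1/\eta)$ near infinity.

The sharp constant comes with three restrictions. The prior is Gaussian, whereas [10, Theorem 3.2] uses the image of a cube on the sphere. The ratio $k/d$ must be small, and we do not determine the constant at ratio $1/16$. Finally, the dimension threshold depends on the number of measurements per dimension, whereas the bound in [10] is uniform in $t$.

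### 1.1 Why an exponential appears

The following calculation is only motivation. Suppose $xd$ equations have been published to the final accuracy $e^{-L}$. They leave a subspace of dimension $(1-x)d$, in which the error exceeds its target by a factor $e^g$. One more equation costs $(1-x)dg$ nats, which is the allowance of $2(1-x)g/\eta$ measurements. Those measurements also drive a Kaczmarz iteration in the subspace, and it lowers $g$ by $g/(\eta d)$. Hence $g=Le^{-x/\eta}$. Adding the measurements over all equations gives $2(1-\eta+\eta e^{-1/\eta})dL$.

The converse must exclude arbitrary nonlinear messages. After each message we reveal up to $k$ random solutions of the block. This makes the posterior Gaussian up to a relative entropy bounded independently of $d$, so its covariance $\Sigma$ is all that needs to be tracked. Precision $\kappa$ in one direction, well above the level that the block supplies for free, then costs about $\frac12\log\det(I+\kappa\Sigma)$ nats of message. A potential that weights the logarithmic eigenvalues of $\Sigma^{-1}$ by rank balances the free precision against the purchased precision. The balance is exact for the weight $1-e^{-x/\eta}$.

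### 1.2 Context and borrowed ideas

Protocols with one finite message per block appear in Shamir [15]. For Gaussian regression with very small noise and bounded memory, Sharan, Sidford, and Valiant [16] proved a superlinear sample bound at high accuracy. Dagan, Kur, and Shamir [3] proved quadratic space bounds for linear prediction. Vempala, Wang, and Woodruff [18] bounded the communication needed for distributed linear systems with worst-case integer data. The closest work is [10] and its companions [11, 12]. They treat exact labels and obtain the order $d\log(1/\epsilon)$, without a sharp constant.

Posterior replicas and the identity in Lemma 3.2 come from [12] and [10, Section 11]. Revealing a random number of samples to remove correlations is the pinning method of Montanari [8]; Eldan [4] obtained related decompositions with log-determinant bounds. Ledoux, Nourdin, and Peccati [6] bounded relative entropy through Stein kernels. Our Lemma 3.1 is of that kind, and its proof follows the transport arguments of Cordero-Erausquin [2] and Serre [14]. Comparison with a process whose posteriors have a simple form is the strategy of Raz [13] and of Hamoudi, Magniez, Vidick, and Wu [5] for parities. The potential is smoothed as in Nesterov [9]. The protocol combines Gaussian elimination with the randomized Kaczmarz method [17].

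### 1.3 Reading the argument

Section 2 states the theorems. Sections 3, 4, and 5 supply the Gaussian approximation, the cost of precision, and the potential. They can be read in any order. Section 6 combines them into the upper bound. Section 7 constructs the matching protocols and derives the sample complexity.

## 2 Messages, rates, and information

Let $S\sim\gamma=N(0,I_d)$. For $1\le i\le t$, independently draw a standard Gaussian $k\times d$ matrix $X_i$. The message $W_i$ lies in a prescribed set of size $N_i$. For each value of the earlier messages, its law is an everywhere-defined Borel probability kernel of $(X_i,X_iS)$. Write $\Pi=(W_1,\dots,W_t)$ and $T=kt$. Logarithms are natural.

The protocol has *peak rate* $\eta$ if $\log N_i\le\eta kd/2$ for all $i$. It has *average rate* $\eta$ if $\sum_i\log N_i\le\eta Td/2$. Each theorem below holds for either constraint, with $\rho=\rho_{\rm pk}(\eta)$ or $\rho=\rho_{\rm av}(\eta)$, respectively. In both cases $\rho\ge1/2$.

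**Theorem 2.1 (Information rate).** *For every $\delta\in(0,1)$ there is $\alpha>0$ with the following property. Fix $\eta>0$ and $\tau\ge1$. For any sequence of protocols of rate $\eta$ with $d\to\infty$, $k\le\alpha d$, and $T\le\tau d$,*

$$
\limsup_{d\to\infty} I(S;\Pi)/d\le(1+\delta)\rho\tau. \tag{1}
$$

*Moreover, if each transcript value $\pi$ is assigned a Borel set $B(\pi)$ with $\gamma(B(\pi))\le e^{-(1+\delta)\rho\tau d}$, then*

$$
\mathbb P\{S\in B(\Pi)\}\to0. \tag{2}
$$

**Theorem 2.2 (Attainment).** *For every $\eta>0$ and $\delta\in(0,1)$ there is $\tau_0$ with the following property. Fix $\tau\ge\tau_0$, and let $k\le d$ satisfy $k/\log d\to\infty$. For all large $d$ there are a protocol of rate $\eta$ with $T\le\tau d$ and an estimate $\widehat S(\Pi)$ such that*

$$
\mathbb P\bigl\{\|\widehat S-S\|\le\sqrt d\,e^{-(1-\delta)\rho\tau}\bigr\}\ge1-\delta,
\qquad I(S;\Pi)\ge(1-\delta)\rho\tau d .
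$$

**Information conventions.** Relative entropy satisfies the standard inequalities

$$
\mathbb E_Q\log f\le D(Q\|P)+\log\mathbb E_Pf,\qquad
Q(E)\log\frac1{P(E)}\le D(Q\|P)+\log2 . \tag{3}
$$

For sequences of laws indexed by $d$, write $Q\lhd P$ if $P(E_d)\to0$ implies $Q(E_d)\to0$. This is Le Cam's contiguity. It is transitive, and by (3) it follows from a bounded relative entropy. It is preserved by a common Markov kernel, because the kernel's probability of $E_d$ tends to zero in probability under $P$ and therefore under $Q$.

**Parameters.** In Sections 4–6, $\beta>0$ is below a small absolute constant, $d$ is large, and

$$
\alpha=\beta^4,\qquad \alpha d/2<k\le\alpha d,\qquad d_0=\lceil\beta d\rceil .
$$

Constants in $O(\cdot)$ are absolute in those sections. For $\Sigma\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, put

$$
\Lambda=\Sigma^{-1},\quad v=\operatorname{tr}\Sigma,\quad
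\psi(\kappa)=\log\det(I+\kappa\Sigma),\quad
\Sigma_X=\Sigma-\Sigma X^{\mathsf T}(X\Sigma X^{\mathsf T})^{-1}X\Sigma .
$$

Thus $\Sigma_X$ is the covariance that remains after an exact block. Call $\Sigma$ *spread* if $v\ge\beta d\lambda_1/2$. The function $\psi$ is increasing and concave, and for spread $\Sigma$ concavity of the logarithm gives

$$
\tfrac12\beta d\,\log(1+\kappa\lambda_1)\le\psi(\kappa)\le\kappa v. \tag{4}
$$

Scalar functions act on symmetric matrices through their eigenvalues.

## 3 Gaussian mixtures and posterior replicas

Under a Gaussian prior, the posterior given a message is a mixture of Gaussians on affine planes. The first lemma shows that such a mixture is nearly Gaussian when one draw reveals little about the component's mean and covariance.

**Lemma 3.1 (Entropy of a Gaussian mixture).** *Let $\mu$ be a square-integrable random vector and $\Gamma$ an integrable random positive semidefinite matrix with $\mathbb E\Gamma\succ0$. Given them, draw $S\sim N(\mu,\Gamma)$. Put $C=\operatorname{Cov}S$, $\Gamma_S=\mathbb E[\Gamma\mid S]$, and $b=\mathbb E[\mu\mid S]$. Then*

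$$
D\bigl(\mathcal L(S)\,\|\,N(\mathbb ES,C)\bigr)\le
\log\det\mathbb E\Gamma-\mathbb E\log\det\Gamma_S
+\frac32\log\frac{\det C}{\det(C-\operatorname{Cov}b)} .
$$

*Proof.* First assume that $\Gamma$ is bounded below by a positive multiple of $I$. The claim is affinely invariant, so take $\mathbb ES=0$ and $C=I$. Then $B=\operatorname{Cov}\mu=I-\mathbb E\Gamma$.

By Brenier's theorem [1], the gradient of a convex function $\varphi$ carries the law of $S$ to $\gamma$. Let $H$ be its Alexandrov Hessian. McCann's change of variables [7] states that the density of $S$ equals almost everywhere the Gaussian density at $\nabla\varphi$ times $\det H$. The two laws have the same second moment, so the relative entropy is $\mathbb E\log\det H(S)$.

The singular part of the distributional Hessian of $\varphi$ is nonnegative. Gaussian integration by parts in each component therefore gives

$$
\mathbb E\operatorname{tr}(\Gamma_SH)\le\mathbb E\langle S-\mu,\nabla\varphi(S)\rangle
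=\mathbb E\langle S-b,\nabla\varphi(S)\rangle
\le\frac{\mathbb E\|S-b\|^2+d}2 .
$$

Since $\mathbb E\,bS^{\mathsf T}=B$, the right side is $d-\operatorname{tr}B+\frac12\mathbb E\|b\|^2$. Using $\log\det(\Gamma_SH)\le\operatorname{tr}(\Gamma_SH)-d$, we obtain

$$
\mathbb E\log\det H\le\bigl[\log\det\mathbb E\Gamma-\mathbb E\log\det\Gamma_S\bigr]
+\bigl[-\log\det(I-B)-\operatorname{tr}B\bigr]+\tfrac12\mathbb E\|b\|^2 .
$$

Positivity of $\operatorname{Cov}(b-BS)$ gives $\operatorname{Cov}b\succeq B^2$. Also $-\log(1-x)-x\le-\log(1-x^2)$ on $[0,1)$. Hence the second bracket and $\mathbb E\|b\|^2$ are each at most $-\log\det(I-\operatorname{Cov}b)$. This proves the claim under the extra assumption.

In general, add independent $N(0,\sigma I)$ noise to $S$. Conditioning on the noisy vector does not increase $\operatorname{Cov}b$ and, by concavity, does not decrease $\mathbb E\log\det\Gamma_S$. Let $\sigma\downarrow0$ and use lower semicontinuity of relative entropy. ∎

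For a subspace $L$, let $P_L$ be the law of a $k\times d$ matrix whose rows are independent standard Gaussians in $L^\perp$.

**Lemma 3.2 (The law of the replicas).** *Let $k+n\le d$. Draw $Z_1\sim N(0,\Sigma)$ and an independent standard Gaussian matrix $X$. Given these, draw $Z_2,\dots,Z_n$ independently from $N(0,\Sigma)$ conditioned on $Xz=XZ_1$. Put $G=[Z_2-Z_1,\dots,Z_n-Z_1]$, let $L$ be its column space, and let $p_X$ be the $N(0,X\Sigma X^{\mathsf T})$ density. Relative to $N(0,\Sigma)^{\otimes n}(dZ)\,P_L(dX)$, the pair $(Z,X)$ has density*

$$
\Omega=\det(2\pi G^{\mathsf T}G)^{-k/2}\,p_X(XZ_1)^{-(n-1)} .
$$

*Proof.* Both laws are carried by the open set where $X$ and $G$ have full rank. Take a continuous test function with compact support there. Integrate it against independent $X,Z_1,\dots,Z_n$ with the weight $\prod_{l\ge2}\phi_\sigma(X(Z_l-Z_1))$, where $\phi_\sigma$ is the $N(0,\sigma I_k)$ density, and let $\sigma\downarrow0$.

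If $X$ is integrated first, the limit is the reference law weighted by the density of $XG$ at zero, namely $\det(2\pi G^{\mathsf T}G)^{-k/2}$. If $Z_2,\dots,Z_n$ are integrated first, it is the replica law weighted by $p_X(XZ_1)^{n-1}$. The Gaussian densities involved are uniformly bounded on the compact support, so dominated convergence justifies both limits. Equating them proves the formula. ∎

## 4 The cost of a precise direction

A message changes the law of the rows to some law $Q$. Put $\Sigma_Q=\mathbb E_Q\Sigma_X$. We divide the resulting gain in precision into a uniformly small part and rank-one parts, and charge the latter to the relative entropy of $Q$.

**Lemma 4.1 (Cost of precision).** *Let $\Sigma$ be spread and $\dim L\le k$. Suppose $\Delta=D(Q\|P_L)<\infty$ and, $Q$-almost surely,*

$$
(1-\beta)vI\preceq X\Sigma X^{\mathsf T}\preceq(1+\beta)vI. \tag{5}
$$

*Then $\Sigma_Q\succ0$, and there are $K\succeq0$ and finitely many vectors $u_l$ such that*

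$$
\Sigma_Q^{-1}\preceq\Lambda+K+\sum_lu_lu_l^{\mathsf T},\qquad
K\preceq\frac{2k}{\beta v}I,\qquad K\preceq\frac{\mathbb E_QX^{\mathsf T}X}{(1-\beta)^2v}, \tag{6}
$$

$$
(1-6\beta)\sum_l\psi(\|u_l\|^2)\le2\Delta+O(\beta kd). \tag{7}
$$

*Moreover, $\operatorname{tr}(\Sigma K)\le2k$ and $\log\det(\Sigma\Sigma_Q^{-1})=O(k+\Delta/(\beta d))$.*

*Proof.* We first make the decomposition, then construct a test function for (3), and finally evaluate it under $Q$.

*The decomposition.* The matrix $R=(X\Sigma X^{\mathsf T})^{-1/2}X\Sigma^{1/2}$ has orthonormal rows, and $\Sigma_X=\Sigma^{1/2}(I-R^{\mathsf T}R)\Sigma^{1/2}$. Let $\zeta_i$ be an orthonormal eigenbasis of $\mathbb E_Q(I-R^{\mathsf T}R)$, with eigenvalues $s_i$, and put $z_i=\Lambda^{1/2}\zeta_i$. Then $\sum_i(1-s_i)=k$ and

$$
V:=\sum_i(1-s_i)z_iz_i^{\mathsf T}=\mathbb E_Q\bigl[X^{\mathsf T}(X\Sigma X^{\mathsf T})^{-1}X\bigr]\preceq\frac{\mathbb E_QX^{\mathsf T}X}{(1-\beta)v}. \tag{8}
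$$

Call $i$ *strong* if $s_i<1-\beta$. There are $j\le k/\beta$ strong indices. Let $V_1$ be their contribution to $V$, and put $V_0=V-V_1$. Set $\theta_0=k/(\beta v)$, and let $j'$ count the eigenvalues of $V_0$ above $\theta_0$. Let $F$ project orthogonally onto the span of the corresponding eigenvectors and the strong $z_i$. Its rank is at most $j+j'$, and (8) gives

$$
\mathbb E_Q\operatorname{tr}(XFX^{\mathsf T})\ge(1-\beta)v\bigl[\operatorname{tr}V_1+\operatorname{tr}(V_0-\theta_0I)_++\theta_0j'\bigr]. \tag{9}
$$

*The test function.* Let $E$ have the strong $\zeta_i$ as columns, and put

$$
\Sigma^\circ=\Sigma^{1/2}(I-EE^{\mathsf T})\Sigma^{1/2},\qquad H_X=X\Sigma^\circ X^{\mathsf T}.
$$

For a $k\times k$ matrix $\Theta\succeq0$, define $f_\Theta$ by

$$
2\log f_\Theta(X)=(1-\beta)\operatorname{tr}(XFX^{\mathsf T})-k(j+j')\log\tfrac1\beta+(1-\beta)\operatorname{tr}\psi(\Theta)-\operatorname{tr}(\Theta H_X).
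$$

We claim that $\mathbb E_{P_L}f_\Theta\le1$. Rotate the rows to make $\Theta$ diagonal, and use primes for compression to $L^\perp$. The Gaussian integral over a row with diagonal entry $\theta$ is $\det(I-(1-\beta)F'+\theta\Sigma^{\circ\prime})^{-1/2}$. Because $\beta I\preceq I-(1-\beta)F'\preceq I$, this determinant is at least $\beta^{j+j'}\det(I+\theta\Sigma^{\circ\prime})$. Eigenvalue interlacing and (4) give

$$
\log\det(I+\theta\Sigma^{\circ\prime})\ge\psi(\theta)-(j+k)\log(1+\theta\lambda_1)\ge(1-\beta)\psi(\theta).
$$

This proves the claim.

The useful $\Theta$ depends on $X$, so we average. Let $f$ be the mean of $f_{\Theta(\Gamma)}$, where $\Theta(\Gamma)=(\Gamma^{-1}-I)/\lambda_1$ and $\Gamma$ is uniform on the symmetric matrices with $0\prec\Gamma\preceq I$. By (3), $\mathbb E_Q\log f\le\Delta$.

Given $\Theta\succeq0$, put $\Gamma_*=(I+\lambda_1\Theta)^{-1}$. The set $(1-\beta)\Gamma_*\preceq\Gamma\preceq\Gamma_*$ is a translate of a congruence image of the whole range of $\Gamma$. Its probability is therefore $\det(\beta\Gamma_*)^{(k+1)/2}$. On this set,

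$$
\Theta\preceq\Theta(\Gamma)\preceq\frac{\Theta+\beta I/\lambda_1}{1-\beta}.
$$

By (4), $(k+1)\log\det\Gamma_*^{-1}\le\beta\operatorname{tr}\psi(\Theta)$. By (5), $\operatorname{tr}H_X/\lambda_1\le2kd$. Restricting the average to this set shows that, $Q$-almost surely,

$$
\begin{aligned}
2\log f(X)\ge{}&(1-\beta)\operatorname{tr}(XFX^{\mathsf T})-k(j+j')\log\tfrac1\beta-O(\beta kd)\\
&+\sup_{\Theta\succeq0}\Bigl[(1-2\beta)\operatorname{tr}\psi(\Theta)-\frac{\operatorname{tr}(\Theta H_X)}{1-\beta}\Bigr].
\end{aligned} \tag{10}
$$

*The evaluation.* Define

$$
g(s)=\sup_{\theta\ge0}\Bigl[(1-2\beta)\psi(\theta)-\frac{1+\beta}{1-\beta}\,\theta vs\Bigr].
$$

This function is convex and nonincreasing, with $g(0)=\infty$ and $g(1)=0$. By (5), the ordered eigenvalues of $H_X$ are at most $(1+\beta)v$ times those of $I-REE^{\mathsf T}R^{\mathsf T}$. Apart from eigenvalues equal to one, the latter matrix has the same spectrum as $I-E^{\mathsf T}R^{\mathsf T}RE$. Choosing $\Theta$ to commute with $H_X$ and using convexity, we bound the supremum in (10) from below by

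$$
\operatorname{tr}g(I-E^{\mathsf T}R^{\mathsf T}RE)\ge\sum_{i\text{ strong}}g(1-\|R\zeta_i\|^2).
$$

By Jensen's inequality its $Q$-mean is at least $\sum_{i\text{ strong}}g(s_i)$. In particular, every $s_i$ is positive.

For strong $i$, put $u_i=\sqrt{(1-s_i)/s_i}\,z_i$. Take $\theta=(1-4\beta)\|u_i\|^2$ in the definition of $g$. Concavity of $\psi$ and $(1-4\beta)(1+\beta)\le(1-\beta)^3$ give

$$
g(s_i)\ge(1-6\beta)\psi(\|u_i\|^2)-(1-\beta)^2v(1-s_i)\|z_i\|^2 .
$$

Insert this bound and (9) into the $Q$-mean of (10). The terms containing $\operatorname{tr}V_1$ cancel. The coefficient of $j'$ is $k[(1-\beta)^2/\beta-\log(1/\beta)]\ge0$, and $kj\log(1/\beta)=O(\beta kd)$. Thus

$$
(1-6\beta)\sum_{i\text{ strong}}\psi(\|u_i\|^2)+(1-\beta)^2v\operatorname{tr}(V_0-\theta_0I)_+\le2\Delta+O(\beta kd).
$$

Obtain the remaining $u_l$ from a spectral decomposition of $(V_0-\theta_0I)_+/(1-\beta)$. The upper bound in (4) now gives (7). Put $K=\min(V_0,\theta_0)/(1-\beta)$. Since $\Sigma_Q^{-1}-\Lambda=\sum_is_i^{-1}(1-s_i)z_iz_i^{\mathsf T}$, assertion (6) follows from (8).

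Finally, (5) and (6) give $\operatorname{tr}(\Sigma K)\le2k$. Adding $K$ to $\Lambda$ raises the log determinant by at most this amount. Each rank-one term raises it by at most $\log(1+\lambda_1\|u_l\|^2)$. The last assertion follows from (4) and (7). ∎

## 5 A potential weighted by rank

Fix weights $0=w_0=\dots=w_{d_0}\le\dots\le w_d\le1$, with $\bar w=d^{-1}\sum_jw_j>0$. Fix also $c_1\ge\dots\ge c_d$ with $c_j\ge w_j-w_{j-1}$. For a given $\Sigma$, write

$$
\langle w\rangle=\frac1v\sum_jw_j\lambda_j,\qquad\langle c\rangle=\frac1v\sum_jc_j\lambda_j .
$$

Let $\mathcal W$ be the convex hull of the orthogonal conjugates of $\operatorname{diag}(w_1,\dots,w_d)$, and define

$$
\Phi(\Lambda)=\max_{M\in\mathcal W}\Bigl\{\operatorname{tr}(M\log\Lambda)-\frac\beta2\operatorname{tr}M^2\Bigr\}.
$$

Without the quadratic term this would be $\sum_jw_j\log(1/\lambda_j)$. That term prevents small fluctuations of nearly equal eigenvalues from producing a first-order gain.

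**Lemma 5.1 (Increments of the potential).** *The function $\Phi$ is nondecreasing, $\Phi(I)\le0$, and $\log\det\Lambda\le\Phi(\Lambda)/\bar w+\beta d/2$. Let $M$ be the maximizer at $\Lambda=\Sigma^{-1}$.*

- *(a) $M$ commutes with $\Sigma$, $0\preceq M\preceq I$, and $\operatorname{tr}(M\Sigma)\le e^\beta v\langle w\rangle$.*
- *(b) If $0\preceq K\preceq\theta I$, then $\Phi(\Lambda+K)-\Phi(\Lambda)\le\operatorname{tr}(M\Sigma K)+\theta\lambda_1\operatorname{tr}(\Sigma K)/(2\beta)$.*
- *(c) If $\Lambda'\succeq\Lambda$, then $\Phi(\Lambda'+uu^{\mathsf T})-\Phi(\Lambda')\le e^\beta\langle c\rangle\psi(\|u\|^2)$.*
- *(d) Replacing every $\lambda_j$ by $\min(\lambda_j,\lambda_{d_0})$ raises $\Phi$ by at most $\beta d_0$.*

*Proof.* Work in a basis where $\log\Lambda=\operatorname{diag}(a)$, with $a$ increasing. By Schur's majorization theorem, the diagonal of any element of $\mathcal W$ lies in the convex hull of the permutations of $w$. Deleting off-diagonal entries lowers $\operatorname{tr}M^2$. Hence $M=\operatorname{diag}(\mu)$, where $\mu$ uniquely maximizes $\langle\mu,a\rangle-\beta\|\mu\|^2/2$ over that hull. As a function of $a$, the potential is differentiable with gradient $\mu\in[0,1]^d$. This gives monotonicity. The bound at $I$ is immediate, and the determinant bound follows by testing $\bar wI\in\mathcal W$.

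The vector $\mu$ also maximizes the linear form with coefficients $b=a-\beta\mu$. It is therefore an average of permutations of $w$ that are ordered in the same way as $b$. By rearrangement,

$$
\sum_i\mu_ie^{-a_i}\le\sum_i\mu_ie^{-b_i}\le\sum_iw_ie^{-b_i}\le e^\beta\sum_iw_ie^{-a_i}.
$$

This proves (a). The same ordering gives

$$
\mu_i\le w_{\#\{j:\,b_j\le b_i\}}\le w_{\#\{j:\,a_j\le a_i+\beta\}}. \tag{11}
$$

For (b), put $H=\log(\Lambda+K)-\log\Lambda$. Strong concavity of the objective in $M$ bounds the increment by $\operatorname{tr}(MH)+\operatorname{tr}H^2/(2\beta)$. The logarithm is operator concave and $M$ commutes with $\Lambda$, so $\operatorname{tr}(MH)\le\operatorname{tr}(M\Sigma K)$. Operator monotonicity gives $0\preceq H\preceq\theta\lambda_1I$. Since also $\operatorname{tr}H\le\operatorname{tr}(\Sigma K)$, (b) follows.

For (c) and (d), move the ordered logarithmic eigenvalues linearly from their initial to their final values. They remain at least $a$. By (11), the partial derivative in a coordinate currently equal to $\log x$ is at most

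$$
w_{\#\{j:\,\lambda_jx\ge e^{-\beta}\}}\le\sum_jc_j\mathbf 1\{x\ge e^{-\beta}/\lambda_j\}.
$$

In (d), fewer than $d_0$ coordinates move. The left side vanishes for each of them until it is within $\beta$ of its destination. This proves (d).

In (c), rank-one interlacing shows that the eigenvalues sweep intervals with disjoint interiors. Their total length is $\|u\|^2$. Integrating $dx/x$ over them bounds the increment by

$$
\sum_jc_j\log(1+e^\beta\|u\|^2\lambda_j)\le e^\beta\sum_jc_j\log(1+\|u\|^2\lambda_j).
$$

The sequence $c_j$ is nonincreasing, whereas $\lambda_j^{-1}\log(1+\|u\|^2\lambda_j)$ is nondecreasing. Chebyshev's sum inequality with weights $\lambda_j/v$ completes (c). ∎

## 6 Closing the information bound

### 6.1 One block

**Proposition 6.1 (A Gaussian update).** *Fix $A>0$. Let $\Sigma$ be spread, let $S\sim N(m,\Sigma)$, and let $W$ be a message from a fresh block with $N\le\exp(Ad^2)$ values. There is a variable $U$ that contains $W$ and is generated from $(X,XS,W)$ and independent randomness. It determines an event $\mathcal T$ of probability $1-o(1)$ and a matrix $\Sigma_U$ with the following properties. Write $m_U=\mathbb E[S\mid U]$ and $C_U=\operatorname{Cov}(S\mid U)$.*

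- *(a) On $\mathcal T$, $0\prec\Sigma_U\preceq\Sigma$, $\Sigma_U\preceq C_U$, and $\operatorname{tr}\Sigma_U\ge v-k\lambda_1$.*
- *(b) $\mathbb E\bigl[\mathbf 1_{\mathcal T}\,D(\mathcal L(S\mid U)\,\|\,N(m_U,C_U))\bigr]$ is bounded by a constant depending only on $A$ and $\beta$.*
- *(c) With probability $1-o(1)$,*

$$
\Phi(\Sigma_U^{-1})-\Phi(\Lambda)\le(1+O(\beta))\bigl(k\langle w\rangle+2\langle c\rangle\log N\bigr)+O\bigl(\beta(1+dc_1)k\bigr).
$$

*The error probabilities are uniform in $m$, $\Sigma$, and the message rule.*

*Proof.* Translate so that $m=0$, and put $Y=XS$. With $M$ as in Lemma 5.1, let $\mathcal T$ be the event that (5) holds and

$$
\operatorname{tr}(XM\Sigma X^{\mathsf T})\le k\operatorname{tr}(M\Sigma)+\beta kv,\qquad Y^{\mathsf T}(X\Sigma X^{\mathsf T})^{-1}Y\le2k. \tag{12}
$$

Bernstein's inequality on a $1/4$-net of the unit sphere in $\mathbb R^k$ bounds the failure probability of (5) by $2\cdot9^k\exp(-c\beta^2v/\lambda_1)$, with $c>0$ absolute. This is $o(1)$ for small $\beta$. Chebyshev's inequality shows that (12) holds with probability $1-o(1)$.

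Given $(X,Y,W)$, draw independent replicas $Z_1,\dots,Z_k$ from $\mathcal L(S\mid X,Y)$. Put $U_n=(W,\mathbf 1_{\mathcal T},Z_1,\dots,Z_n)$. Let $Q_n=\mathcal L(X\mid U_n)$ and $\Delta_n=D(Q_n\|P_L)$, with $G$ and $L$ as in Lemma 3.2.

We first show that the replicas add little to the cost of the message. Let $q$ be the density of $U_n$ relative to counting measure times $N(0,\Sigma)^{\otimes n}$. On $\mathcal T$ we have $p_X(Y)^{-1}\le(2\pi v)^{k/2}e^{2k}$, so Lemma 3.2 gives

$$
\frac{dQ_n}{dP_L}\le\frac{e^{2kn}\det(G^{\mathsf T}G/v)^{-k/2}}{q(U_n)} .
$$

The denominator is below $e^{-x}/(2N)$ with probability at most $e^{-x}$.

The determinant $\det(G^{\mathsf T}G)$ is the product of the squared distances $r_l^2$ from $Z_l$ to the affine span of its predecessors. Given the block and those predecessors, $r_l$ is the norm of a Gaussian vector. Its covariance has trace at least $v-2k\lambda_1\ge v/2$ and norm at most $\lambda_1$. Therefore, conditionally,

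$$
\mathbb E\,r_l^{-2}=\int_0^\infty\mathbb Ee^{-sr_l^2}\,ds\le\int_0^\infty(1+2s\lambda_1)^{-v/(4\lambda_1)}ds\le\frac4v .
$$

Thus $\mathbb E\det(G^{\mathsf T}G/v)^{-1}\le4^n$. For $1\le n\le k$ and $x\ge0$, Markov's inequality yields

$$
\mathbb P\{\mathcal T,\ \Delta_n>\log(2N)+3k^2+kx\}\le2e^{-x}. \tag{13}
$$

Choose $n$ uniformly from $\{1,\dots,k-1\}$, independently of everything else. Set $U=(n,U_n)$ and $\Sigma_U=\Sigma_{Q_n}$. Lemma 4.1 gives positivity in (a). The rest of (a) follows from $\Sigma_X\preceq\Sigma$, $\operatorname{tr}\Sigma_X\ge v-k\lambda_1$, and the law of total covariance.

For (b), write $C_n=\operatorname{Cov}(S\mid U_n)$ and put

$$
a_n=\mathbb E\bigl[\mathbf 1_{\mathcal T}\log\det(\Sigma\Sigma_{Q_n}^{-1})\bigr],\qquad
b_n=\mathbb E\bigl[\mathbf 1_{\mathcal T}\log\det(\Sigma C_n^{-1})\bigr].
$$

Lemma 4.1 and (13) give $0\le a_n\le C_{A,\beta}\,d$. Also $-d\le b_n\le a_n$, because $\mathbb E\operatorname{tr}(\Lambda C_n)\le d$ and $C_n\succeq\Sigma_{Q_n}$.

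Apply Lemma 3.1 conditionally on $U_n$, with $\mu=\mathbb E[S\mid X,Y]$ and $\Gamma=\Sigma_X$. Jointly with $(X,Y,U_n)$, the signal has the same law as $Z_{n+1}$. Hence $\Gamma_S$ has the conditional law of $\Sigma_{Q_{n+1}}$, and the matrix $C-\operatorname{Cov}b$ of that lemma is $\mathbb E[C_{n+1}\mid U_n]$. By concavity of the log determinant, the expectation in (b) at a fixed $n$ is at most

$$
(a_{n+1}-a_n)+\tfrac32(b_{n+1}-b_n).
$$

The average over $n$ telescopes. It is bounded because $k>\alpha d/2$.

For (c), take $x=k$ in (13). With probability $1-o(1)$, the event $\mathcal T$ holds and $\Delta_n\le\log N+O(k^2)$. Use the decomposition (6). By (12) and Lemma 5.1(a),

$$
\operatorname{tr}(M\Sigma K)\le k\langle w\rangle+O(\beta k).
$$

Since $2k\lambda_1/(\beta v)\le4\beta^2$, the last term in Lemma 5.1(b) is at most $4\beta k$. Add the rank-one terms successively using Lemma 5.1(c), and bound their sum by (7). As $\langle c\rangle\le c_1$, this proves (c). ∎

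### 6.2 Iteration

*Proof of (2).* We will choose $\beta$ in terms of $\delta$ alone, and take $\alpha=\beta^4$. Merge consecutive groups of $\lfloor\alpha d/k\rfloor$ blocks, completing the last group with ignored rows. A merged block sends the tuple of its messages. We may therefore assume $\alpha d/2<k\le\alpha d$ and $kt\le(\tau+\alpha)d$. The rate constraint is preserved, $t$ is bounded, and every $\log N_i$ is at most a fixed multiple of $d^2$. After passing to a subsequence, $t$ is constant.

We enlarge the transcript to a history $\mathcal H_i$ that determines a pair $(m_i,\Sigma_i)$, starting from $(0,I)$. At each block, generate $U$ from the data by the rule of Proposition 6.1 for the current pair. Compute $m_U,C_U,\Sigma_U$ by the functions of $U$ defined there. Off $\mathcal T$, and on the null set where (a) fails, use $m_i,\Sigma_i,\Sigma_i$ instead.

Put $\Sigma_{i+1}=\Sigma_U$, except that after every $\lfloor d_0/(2k)\rfloor$ blocks we also apply the replacement in Lemma 5.1(d). Append to the history $U$ and the observation

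$$
(\Sigma_{i+1}^{-1}-C_U^{-1})^{1/2}S+\xi,
$$

where $\xi\sim N(0,I)$ is fresh. Updating $N(m_U,C_U)$ by this observation gives a Gaussian with covariance $\Sigma_{i+1}$. Let $m_{i+1}$ be its mean. The added variables do not affect the message rules.

Every $\Sigma_i$ is spread. Indeed, initially and after each replacement, the trace is at least $d_0$ times the largest eigenvalue. By Proposition 6.1(a), the blocks before the next replacement remove at most half of that amount and do not increase the largest eigenvalue.

Let $P_i$ be the true law of $(S,\mathcal H_i)$. Let $\widetilde P_i$ be its law in a modified experiment in which, just after each $U$, the signal is redrawn from $N(m_U,C_U)$. In that experiment $S$ has conditional law $N(m_i,\Sigma_i)$, so Proposition 6.1 applies at every history.

We claim that $P_i\lhd\widetilde P_i$. The laws agree at $i=0$. Generating $U$, and generating the added observation, are common Markov kernels. In the modified experiment, the law before a redraw is contiguous to the law after it: both give $\mathcal T$ probability $1-o(1)$, and conditional on $\mathcal T$ their relative entropy is bounded by Proposition 6.1(b). Transitivity proves the claim by induction.

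It remains to choose the weights. Take $w_j=\omega((j-d_0)_+/d)$ as follows.

- For peak rate, take $\omega(x)=1-e^{-x/\eta}$ and $c_j=(1-w_{j-1})/(\eta d)$. Then $w_j+\eta dc_j\le1+1/(\eta d)$. Whatever the current covariance, this gives $k\langle w\rangle+2\langle c\rangle\log N_i\le k(1+o(1))$. Here $\int_0^1\omega=1/(2\rho)$.
- For average rate, take $\omega(x)=x$ and $c_j=1/d$. Chebyshev's sum inequality gives $\langle w\rangle\le\bar w\le1/2$. The sum of $k\langle w\rangle+2\langle c\rangle\log N_i$ over the blocks is therefore at most $\rho kt$. Here $\int_0^1\omega=1/2$.

In both cases concavity gives $\bar w\ge\int_0^{1-2\beta}\omega\ge(1-2\beta)^2\int_0^1\omega$. The replacements cost at most $4\beta kt$ in total. Summing Proposition 6.1(c) and applying the determinant bound of Lemma 5.1, we find that with $\widetilde P_t$-probability $1-o(1)$,

$$
\tfrac12\log\det\Sigma_t^{-1}\le\bigl(1+O(\beta(1+dc_1))\bigr)\rho kt+\beta d/4 .
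$$

For peak rate with $\eta<\delta/8$, run this argument with $\eta$ increased to $\delta/8$. This multiplies $\rho$ by at most $(1-\delta/8)^{-1}$ and ensures $dc_1\le8/\delta$ in every case. Since $\tau\ge1$ and $\rho\ge1/2$, a sufficiently small $\beta=\beta(\delta)$ makes the right side at most $(1+\delta/2)\rho\tau d$.

Put $x=(1+\delta)\rho\tau d$. The determinant bound is then at most $x-\delta d/4$. When it holds, the density of $N(m_t,\Sigma_t)$ relative to $\gamma$ is at most $e^{x-\delta d/8}$ at every $s$ satisfying

$$
\|s\|^2\le(1+\delta/8)d,\qquad(s-m_t)^{\mathsf T}\Sigma_t^{-1}(s-m_t)\ge(1-\delta/8)d .
$$

The second condition holds at $S$ with $\widetilde P_t$-probability $1-o(1)$. Hence

$$
\widetilde P_t\{S\in B(\Pi),\ \|S\|^2\le(1+\delta/8)d\}\le e^{-\delta d/8}+o(1).
$$

By contiguity, this event also has vanishing probability under $P_t$. There $S\sim\gamma$, so the norm condition holds with probability tending to one. ∎

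### 6.3 From probability to mutual information

A rare event could still carry order $d^2$ nats. The following crude tail bound excludes this.

**Lemma 6.2 (Likelihood tail).** *Let $S\sim\gamma$, and let $W$ be a message from one block with $N\le\exp(Ad^2)$ values. Put $f_w(s)=\mathbb P(W=w\mid S=s)$. There is $C=C(A)$ such that, for $x\ge0$,*

$$
\mathbb P\Bigl\{f_W(S)>e^x\!\int f_W\,d\gamma\Bigr\}\le e^{Cd-x/6}.
$$

*Proof.* Let $B_w=\{f_w>e^x\int f_w\,d\gamma\}$, so that $\gamma(B_w)\le e^{-x}$. With $\Sigma=I$, let $\mathcal A$ be the event $(2\pi d)^{k/2}p_X(XS)\ge e^{-x/3}$. Markov's inequality at exponent $-1/2$ gives

$$
\mathbb P(\mathcal A^c)\le e^{-x/6}\,2^{k/2}\,\mathbb E\det(XX^{\mathsf T}/d)^{1/4}\le2^{k/2}e^{-x/6}.
$$

Take $n=\lfloor d/4\rfloor$ replicas. Jensen's inequality, Lemma 3.2, and Cauchy–Schwarz give

$$
\mathbb P\{\mathcal A,\,S\in B_W\}^n\le\sum_w\mathbb P\{\mathcal A,\ Z_1,\dots,Z_n\in B_w\}
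\le Ne^{-nx/6}\Bigl(\int\det(G^{\mathsf T}G/d)^{-k}d\gamma^{\otimes n}\Bigr)^{1/2}.
$$

Under $\gamma^{\otimes n}$, each successive squared distance conditionally dominates a $\chi^2_{d-n}$ variable. The inverse $k$th moment of that variable is at most $(d-n-2k)^{-k}\le(2/d)^k$. The last integral is therefore at most $2^{kn}$. Taking $n$th roots completes the proof. ∎

*Proof of (1).* Keep the merged blocks. Let $\ell_i$ be the posterior density relative to $\gamma$ given $W_1,\dots,W_i$, evaluated at $S$. Write $\nu$ for this posterior and $f_w$ for the likelihoods of the next message. Then

$$
\ell_{i+1}=\ell_i\cdot\frac{f_W(S)}{\int f_W\,d\gamma}\cdot\frac{\int f_W\,d\gamma}{\int f_W\,d\nu}.
$$

The last factor has conditional mean at most one. On $\{\ell_i\le e^a\}$, Lemma 6.2 applies to the middle factor with a loss $e^a$. Taking $x=12a$ gives, for $a\ge0$,

$$
\mathbb P\{\ell_{i+1}>e^{14a}\}\le\mathbb P\{\ell_i>e^a\}+2e^{Cd-a}.
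$$

Thus $\mathbb P\{\log\ell_t>z\}\le2t\exp(Cd-14^{-t}z)$. Since $t$ is bounded, the variables $(\log\ell_t)_+/d$ are uniformly integrable.

The set where the final posterior density exceeds $e^{(1+\delta)\rho\tau d}$ satisfies the hypothesis of (2). Hence $\log\ell_t\le(1+\delta)\rho\tau d$ with probability tending to one. As $I(S;\Pi)=\mathbb E\log\ell_t$, assertion (1) follows. ∎

## 7 A matching protocol and the sample bound

### 7.1 Elimination alongside iteration

*Proof of Theorem 2.2.* Estimate $s=S/\sqrt d$, dividing the labels by $\sqrt d$. Fix a large integer $J$ and then a large $L$. In this proof, $C$ is absolute. The constants $K_j$ and those in $O(\cdot)$ may depend on $J,\eta,\delta$, but not on $L$.

Put $b=\lfloor d/J\rfloor$ and $n_j=d-jb$. For peak rate, set

$$
g_j=L\Bigl(1-\frac1{\eta J}\Bigr)^j\quad(0\le j<J),\qquad g_J=0 .
$$

At the start of phase $j<J$, the transcript determines a point $m_j$ and a subspace $E_j$ of dimension $n_j$. Outside failure events we maintain

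$$
\|s-m_j\|\le K_je^{g_j-L},\qquad\operatorname{dist}(s-m_j,E_j)\le K_je^{-L}. \tag{14}
$$

Start with $m_0=0$, $E_0=\mathbb R^d$, and $K_0=2$.

Condition on $s$ and the earlier phases. Write $s-m_j=e'+e''$, with $e'\in E_j$ and $e''\perp E_j$. Let $x'$ be the projection of a fresh row on $E_j$, in an orthonormal basis fixed by the transcript. Subtracting $\langle x,m_j\rangle$ from its label leaves

$$
y'=\langle x',e'\rangle+\xi,\qquad\xi\sim N(0,\|e''\|^2)\text{ independent of }x'.
$$

A phase performs two tasks with these reduced samples.

*Iteration.* Starting from $u=0$, update $u\leftarrow u+(y'-\langle x',u\rangle)x'/(n_j+2)$ at every sample. Each update multiplies the mean square error by $1-1/(n_j+2)$ and adds $n_j\|e''\|^2/(n_j+2)^2$. After $T_j$ samples,

$$
\mathbb E\|u-e'\|^2\le e^{-T_j/(n_j+2)}\|e'\|^2+\|e''\|^2 .
$$

At the end of a block, project $u$ on the ball of radius $d$, round it within distance $d^{-2}$, and send it. This costs $O(d\log d)=o(kd)$ nats. Over the phase, rounding adds $o(1)$ to the root mean square error. If $T_j\ge2(n_j+2)(g_j-g_{j+1})$, that error is at most $2K_je^{g_{j+1}-L}$.

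*Elimination.* In phases $j\le J-2$, also publish $b$ prescribed samples. Round each entry of $x'$ to the nearest multiple of $q=e^{-g_j}$, and round $y'$ within $1/d$. With probability $1-o(1)$, all these samples satisfy $\|x'\|\le2\sqrt{n_j}$ and $|y'|\le d$. Otherwise send a default symbol. Counting grid points by volume, each equation costs at most $n_j(g_j+C)$ nats.

Let $\widetilde Xz=\widetilde y$ be the rounded system. The rounding errors in the matrix are independent, centered, and bounded by $q$. Therefore

$$
\mathbb E\|\widetilde Xe'-\widetilde y\|^2\le Cb\,(q^2\|e'\|^2+\|e''\|^2+d^{-2})\le3CbK_j^2e^{-2L}.
$$

With probability $1-o(1)$, the unrounded matrix has least singular value at least $\sqrt{n_j}-\sqrt b-o(\sqrt d)$, and the error matrix has norm at most $Cq\sqrt d$. These are the standard bounds for Gaussian matrices and for matrices with independent bounded centered entries [19]. Since $n_j\ge2b$ and $L$ is large, the least singular value of $\widetilde X$ is at least $\sqrt b/4$.

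Let $E_{j+1}$ be the kernel of $\widetilde X$ in $E_j$. Let $m_{j+1}-m_j$ be the projection of $u$ on the solution set of the rounded system. The distance from $e'$ to that set is at most $4\|\widetilde Xe'-\widetilde y\|/\sqrt b$. Markov's inequality now gives (14) at $j+1$, with a suitable $K_{j+1}$ and failure probability at most $\delta/(5J)$.

The last phase only iterates and outputs $m_{J-1}+u$. With probability at least $1-\delta/4$, its error is at most $K_Je^{-L}$.

*The sample count.* For large $L$, the peak allowance of a block carries $(1-o(1))\eta kd/(2n_j(g_j+C))\le k$ equations. Since $g_j/(\eta J)=g_j-g_{j+1}$ for $j\le J-2$, both tasks fit into whole blocks with

$$
T_j=2n_j(g_j-g_{j+1})+O(d).
$$

This length also suffices in the last phase. Summation by parts gives

$$
\frac Td=2L\Bigl[1-\frac1J\sum_{j=1}^{J-1}\Bigl(1-\frac1{\eta J}\Bigr)^j\Bigr]+O(1).
$$

The bracket tends to $1-\eta+\eta e^{-1/\eta}$ as $J\to\infty$. Take $L=(1-\delta/4)\rho\tau$. For large $J$ and then large $\tau$, we have $T\le\tau d$.

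For average rate, keep this formula for $L$ and put $g=(1-\delta/4)\eta\tau$. First iterate in $\mathbb R^d$ for $2(L-g)d+O(d)$ samples, which gives (14) with $g_0=g$. Then run the phases with $g_0=\dots=g_{J-1}=g$, using only $\lceil b/k\rceil$ blocks for each elimination. The totals are

$$
T\le\Bigl(1-\frac\delta4\Bigr)\tau d+\frac{2gd}J+O(d),\qquad
\sum_i\log N_i\le\Bigl(1+\frac1J\Bigr)\frac{gd^2}2+O(d^2).
$$

For large $J$ and then large $\tau$, we can add silent blocks to reach $T=k\lfloor\tau d/k\rfloor$ and meet the average constraint. Enlarging the $K_j$ keeps the total failure probability below $\delta/4$.

In either case, for large $\tau$ the error is at most $\epsilon=e^{-(1-\delta/2)\rho\tau}$. Comparing the maximal Gaussian density with the volume of a ball gives, for every $z$,

$$
\gamma\{s:\|s-z\|\le\epsilon\sqrt d\}\le(\sqrt e\,\epsilon)^d. \tag{15}
$$

Apply (3) to the success event under the joint and product laws of $(S,\Pi)$. This gives $I(S;\Pi)\ge(1-\delta/4)d(\log(1/\epsilon)-\frac12)-\log2$, which is at least $(1-\delta)\rho\tau d$ for large $\tau$. ∎

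### 7.2 Application to precision

**Corollary 7.1 (Sample complexity).** *Fix $\eta>0$ and block lengths with $k/\log d\to\infty$ and $k/d\to0$. For $S\sim N(0,I_d)$, let $T^*(d,\epsilon)$ be the least number of samples with which a protocol of peak rate $\eta$ achieves $\|\widehat S-S\|\le\epsilon\sqrt d$ with probability at least $2/3$. Then*

$$
\lim_{\epsilon\to0}\liminf_{d\to\infty}\frac{T^*(d,\epsilon)}{d\log(1/\epsilon)}
=\lim_{\epsilon\to0}\limsup_{d\to\infty}\frac{T^*(d,\epsilon)}{d\log(1/\epsilon)}
=2\bigl(1-\eta+\eta e^{-1/\eta}\bigr).
$$

*For average rate $\eta$, both limits equal $2/(1+2\eta)$.*

*Proof.* For the upper bound, apply Theorem 2.2 with $(1-\delta)\rho\tau=\log(1/\epsilon)$. For the lower bound, take $(1+\delta)\rho\tau=\log(1/\epsilon)-\frac12$. By (15) and (2), every sequence of protocols with $T\le\tau d$ has success probability tending to zero. Let $\epsilon\to0$ and then $\delta\to0$. ∎
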